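# GULP at finite width: near-optimal convergence of trained representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks trained from different random seeds appear to learn the same representation. We prove that they do, in the prediction-based sense of the GULP distance and at an essentially optimal rate. Consider smooth deep networks of width $N$, trained for a fixed number of gradient steps in the feature-learning regime. Two runs are within GULP distance $O(N^{\varepsilon}/\sqrt{N\lambda})$ for all ridge parameters $\lambda$ at once. A single rotation transfers every unit-norm linear probe from one run to the other with error $O(N^{-1/2+\varepsilon})$. The constants do not depend on the training set, its size, the input dimension, or the probing distribution. These results follow from a general theorem on positive semidefinite kernels computed by bounded-depth circuits of Gaussian matrices. Its proof uses the positivity of narrow networks' kernels to control the fluctuations of wide ones.

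## 1 Introduction

A pretrained network is valuable because its representation can be reused for tasks that were not specified during training. Yet this representation is random, since it depends on the initialization. *Is there a downstream task on which the seed matters?* Experiments suggest that the influence of the seed fades as the width grows [MRB18, KNLH19, GMRM24].

Boix-Adserà, Lawrence, Stepaniants and Rigollet [BLSR22] made the question precise. Their GULP distance is the largest disagreement between ridge probes fitted to two representations, over all tasks. They observed that wide networks of the same depth gather around a common representation, and that the ridge parameter $\lambda$ sets the resolution of the comparison. It is then natural to ask how wide a network must be before its seed is invisible at resolution $\lambda$. Entrywise concentration of the kernel gives $N\gg\lambda^{-2}$, while counting dimensions only requires $N\gtrsim\lambda^{-1}$.

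**Our contributions.** We show that counting dimensions gives the right exponent. Width $\lambda^{-1-\varepsilon}$ suffices for deep networks whose features have been trained, and the two networks then agree up to one rotation (Thm 2). The training set may be arbitrarily larger than the width, and the probes may be evaluated on the training set itself. The exponent cannot be improved (Prop 2). We keep the depth and the number of gradient steps fixed, and we assume that the activation is smooth.

The result is a case of a general principle (Thm 1). If a kernel is computed from Gaussian weights by a circuit of bounded depth, and is positive semidefinite at every width, then it converges to its limit at this rate, uniformly over tasks. The size of the circuit plays no role. This also covers nonlinear kernel probes and tangent kernels after training. A key tool is a moment inequality for positive random matrices that assumes no independence (Lem 1).

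**Related work.** For independent random features, it is well understood that about $1/\lambda$ features suffice [Bac17, RR17, AKM+17]. Spectral approximations of two-layer tangent kernels are given in [ZHA+21]. These arguments rely on independence between features, which backpropagation destroys.

The closest work on alignment is that of Guth, Ménard, Rochette and Mallat [GMRM24]. They prove convergence up to rotation in a probabilistic model of trained weights, at rates that depend on eigenvalue decay. For gradient training itself, the infinite-width limit is due to Yang and Hu [YH21], and its fluctuations were computed by field-theoretic methods in [BP23]. Recent rigorous refinements include Gaussian couplings [Ree25], quantitative Gaussian-process limits [AMT26], and a central limit theorem in the feature-learning regime [WBG+26]. These results follow a fixed number of matrix–vector products, and hence a bounded number of inputs. To our knowledge, no earlier bound for trained deep networks is uniform over tasks and datasets at nearly linear width in $1/\lambda$.

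Our proof uses the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [CGTH24], which applies Markov's inequality to expectations viewed as functions of $1/N$. The diagram expansion is in the spirit of [BLM15, DG20]. Lemma 1 has the form of the noncommutative Rosenthal inequality [JX08], with a cumulant in place of the sum over independent terms.

**Outline.** Section 2 introduces a distance that controls GULP at all resolutions. Section 3 states the general theorem, and Section 4 applies it to trained networks. Section 5 discusses what remains open. The remaining proofs are in Appendix A.

## 2 The GULP distance at all resolutions

Let $X\sim P$ take values in a finite set $\mathcal X$ of arbitrary size. On $\mathbb R^N$ we use the normalized inner product $\langle a,b\rangle=a^\top b/N$ and its norm $|a|$. A representation $\phi:\mathcal X\to\mathbb R^N$ has kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$.

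Any kernel $K$ defines an operator on $L^2(P)$ by $T_Ku(x)=\mathbb E[K(x,X)u(X)]$. If $K$ is positive semidefinite, population ridge regression on a task with regression function $\eta$ predicts $T_K(T_K+\lambda)^{-1}\eta$.

**Definition 1.** Let $K,K'$ be positive semidefinite kernels with operators $T,T'$. Their GULP distance [BLSR22, Def. 1] is
$$d_\lambda(K,K')=\sup_{\|\eta\|\le1}\big\|T(T+\lambda)^{-1}\eta-T'(T'+\lambda)^{-1}\eta\big\|,$$
where the norms are those of $L^2(P)$. We also set
$$\rho(K,K')=\sup_{\|u\|\le 1}\Big|\,\|T^{1/2}u\|-\|T'^{1/2}u\|\,\Big|.$$

We use the same notation for representations. Since $\|T^{1/2}u\|=\max_{|\beta|\le1}\mathbb E[u(X)\langle\beta,\phi(X)\rangle]$, the pseudometric $\rho$ compares the best correlations that two representations can achieve with each task. We do not assume that representations are centered or normalized.

### 2.1 Structural properties

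**Proposition 1.** *Write $\rho=\rho(K,K')$.*

1. *For every $\lambda>0$, we have $d_\lambda(K,K')\le 2\rho/\sqrt\lambda$.*
2. *Suppose that $K,K'$ come from $\phi,\psi:\mathcal X\to\mathbb R^N$ and that $\|T\|_{\rm op},\|T'\|_{\rm op}\le M^2$. Then there is an orthogonal matrix $O$ such that, for all $\beta\in\mathbb R^N$,*
$$\big(\mathbb E\langle\beta,\phi(X)-O\psi(X)\rangle^2\big)^{1/2}\le 4\rho\log(eM/\rho)\,|\beta|.$$

*Proof.* See Appendix A.1. ∎

The second statement does not involve the square loss. It also compares the risks of the probes $\beta$ and $O^\top\beta$ under any Lipschitz loss, including the logistic and hinge losses.

### 2.2 Comparison with the closed form, CKA, and Procrustes

**The closed form.** The distance $d_\lambda$ is an operator norm. The trace formula of [BLSR22, Prop. 1] is the Hilbert–Schmidt norm of the same operator. It is in general only an upper bound on $d_\lambda$, because its derivation moves the supremum inside an expectation. It can be read as an average over tasks [HLW24]. We work with the supremum.

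**CKA.** CKA compares kernel entries in mean square. Entrywise errors of order $N^{-1/2}$ give $\|T-T'\|_{\rm op}\lesssim N^{-1/2}$. This yields only $\rho\lesssim N^{-1/4}$ and $d_\lambda\lesssim1/(\lambda\sqrt N)$.

**Procrustes.** The Procrustes distance adds up the squared alignment errors over all directions, whereas Proposition 1 bounds the worst direction. The sum has no distribution-free rate of convergence (Proposition 2).

## 3 Convergence of GULP in the width

We describe a network and its training as a single computation that can be run at any width. Fix an integer $s$ and constants $\gamma_0,\gamma_1,\ldots\ge1$. A smooth function $f:\mathbb R\to\mathbb R$ is *admissible* if
$$|f^{(j)}(t)|\le\gamma_j(1+t^2)\qquad\text{for all } j\ge0 \text{ and } t\in\mathbb R.$$
At width $N$, let $W^1,\dots,W^s\in\mathbb R^{N\times N}$ have $\mathcal N(0,1/N)$ entries, and let $U\in\mathbb R^{N\times d}$ have $\mathcal N(0,1)$ entries, all independent.

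**Definition 2.** A *circuit* of depth $0$ is a vector $Ux$, where $x\in\mathbb R^d$ has Euclidean norm at most one. A circuit of depth $k+1$ is obtained from circuits of depth $k$ by one of the following gates:

- (a) a finite sum $\sum_j c_ja^{(j)}$ with $\sum_j|c_j|\le\gamma_0$ and any number of terms;
- (b) $f(a)$, for an admissible $f$ applied to each coordinate;
- (c) $W^ja$ or $(W^j)^\top a$;
- (d) $\langle a,\mathbf 1\rangle\mathbf 1$.

The inputs $x$, the coefficients and the functions do not depend on $N$. A *circuit scalar* is $\langle a,\mathbf 1\rangle$, where $a$ has depth $s$.

Gate (a) includes the identity, so shallower circuits are allowed. It also includes an average over a dataset of any size.

**Theorem 1.** *Let $K_N$ be a random kernel on $\mathcal X$ whose entries are circuit scalars. Suppose that it is almost surely positive semidefinite at every width. Then $K_\infty=\lim_N\mathbb EK_N$ exists, and for all $\varepsilon>0$, $p\ge1$ and $N\ge1$,*
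$$\boxed{\ \big(\mathbb E\,\rho(K_N,K_\infty)^p\big)^{1/p}\le C\,N^{-1/2+\varepsilon}\ }$$
*The constant $C$ depends only on $\varepsilon$, $p$, $s$ and $(\gamma_j)$. It does not depend on $\mathcal X$, $P$, $d$ or the number of gates.*

The proof is in Appendix A.4. It compares the same circuit across widths $n$, in three stages.

1. Moments of $K_n$ are very close to low-degree polynomials in $1/n$. Markov's inequality then shows that a high-order cumulant of $K_n$ is small at resolution $\lambda$ once $n$ slightly exceeds $1/\lambda$.
2. Positivity turns this into the one-sided bound $T_{K_n}\preceq N^{\varepsilon}(T_{K_\infty}+\lambda)$.
3. The $p$-th moment of the relative error vanishes to order $p/2$ at $1/n=0$, and stage 2 bounds it up to $1/n\approx\lambda$. A second use of Markov's inequality gains a factor $(N\lambda)^{-p/2}$ at $n=N$.

Stage 2 rests on the following inequality. For a random symmetric matrix $Y$, write $\|Y\|_p=(\mathbb E\operatorname{tr}|Y|^p)^{1/p}$. This includes $L^p$ norms of scalars and Schatten norms of deterministic matrices. With $\kappa$ denoting the joint cumulant, set
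$$\kappa_p(Y)=\sum_{i_1,\dots,i_p}\kappa(Y_{i_1i_2},Y_{i_2i_3},\dots,Y_{i_pi_1}).$$

**Lemma 1.** *Let $p\ge4$ be an integer. Every random positive semidefinite matrix $Y$ with $\|Y\|_p<\infty$ satisfies*
$$\|Y\|_p\le C_p\big(\|\mathbb EY\|_p+|\kappa_p(Y)|^{1/p}\big),$$
*where $C_p$ depends only on $p$.*

*Proof.* See Appendix A.2. ∎

## 4 Applications

### 4.1 Independently trained networks are interchangeable for all linear probes

Consider a network with $L$ hidden layers and inputs in the unit ball of $\mathbb R^d$. At step $t$ it computes
$$z_t^1(x)=U_tx,\qquad h_t^\ell=\sigma(z_t^\ell),\qquad z_t^\ell=W_t^\ell h_t^{\ell-1},\qquad F_t(x)=\langle v_t,h_t^L(x)\rangle.$$
The matrices $U_0,W_0^\ell$ are initialized as in Section 3, and $v_0$ is an independent standard Gaussian vector. The backward pass is
$$e_t^L=\sigma'(z_t^L)\odot v_t,\qquad e_t^{\ell-1}=\sigma'(z_t^{\ell-1})\odot(W_t^\ell)^\top e_t^\ell .$$

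Let $\operatorname{avg}_t$ denote the average over a prescribed batch of examples $(x,y)$, of any size. Let $\chi_t(x,y)=\partial_1\mathrm{loss}(F_t(x),y)$. Gradient descent in the maximal-update parametrization [YH21], with step size $\alpha$, is
$$U_{t+1}=U_t-\alpha\operatorname{avg}_t[\chi_te_t^1x^\top],\qquad v_{t+1}=v_t-\alpha\operatorname{avg}_t[\chi_th_t^L],$$
$$W^\ell_{t+1}=W^\ell_t-\frac{\alpha}{N}\operatorname{avg}_t[\chi_te_t^\ell(h_t^{\ell-1})^\top].$$
We assume that $\sigma$ and all the functions $\partial_1\mathrm{loss}(\cdot,y)$ are admissible. This covers tanh, GELU, SiLU and softplus, with the logistic loss or the square loss on bounded labels.

**Theorem 2.** *Let $\phi$ and $\psi$ be the representations $h_t^\ell$ of two networks of widths $N\le N'$, initialized independently and trained on the same batches. Fix $\varepsilon,D>0$ and a probing distribution $P$. With probability at least $1-N^{-D}$,*
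$$d_\lambda(\phi,\psi)\le\frac{CN^\varepsilon}{\sqrt{N\lambda}}\qquad\text{for all }\lambda>0 .$$
*If $N=N'$, then on the same event there is an orthogonal matrix $O$ such that*
$$\big(\mathbb E_X\langle\beta,\phi(X)-O\psi(X)\rangle^2\big)^{1/2}\le CN^{-1/2+\varepsilon}|\beta|\qquad\text{for all }\beta .$$
*The constant $C$ depends only on $\varepsilon,D,L,t,\alpha$ and $(\gamma_j)$.*

*Proof.* We check that training is a circuit, enlarging the $\gamma_j$ as needed. Regard $v_0$ as an extra column of $U$, and represent scalars by constant vectors. The product $a\odot b=\frac14((a+b)^2-(a-b)^2)$ adds three to the depth, and an inner product adds four. Unrolling the updates gives
$$W_t^\ell a=W_0^\ell a-\alpha\sum_{\tau<t}\operatorname{avg}_\tau\big[\chi_\tau\,\langle h_\tau^{\ell-1},a\rangle\,e_\tau^\ell\big],$$
with analogous formulas for $(W_t^\ell)^\top a$, $U_tx$ and $v_t$. In each formula, the absolute values of the coefficients sum to at most $1+\alpha t$, whatever the batch sizes.

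Each operation of the forward or backward pass therefore adds a bounded amount of depth. So the kernel of $h_t^\ell$ satisfies the hypotheses of Theorem 1 with $s=O(L(t+1))$, and both networks have the same limit $K_\infty$.

Apply Theorem 1 with $\varepsilon/4$ and a large $p$. The triangle inequality gives $\rho(\phi,\psi)\le CN^{-1/2+\varepsilon/2}$ with the required probability, and the same bound holds for each network's distance to $K_\infty$. The entries of $K_\infty$ are bounded by a constant (Claim 1 below), so we may take $M$ constant when $\varepsilon\le1$. Proposition 1 gives both conclusions. ∎

Theorem 2 extends to any Borel distribution $P$ on the ball. Round the inputs to finer and finer grids. Since $\phi$ and $\psi$ are continuous, $\rho(\phi,\psi)$ converges, and Fatou's lemma preserves the moment bounds.

### 4.2 Nonlinear probes and tangent kernels converge at the same rate

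Theorem 1 does not require the kernel to be an average over neurons. For example, the kernel $\exp(-|h_t^\ell(x)-h_t^\ell(x')|^2)$ is positive semidefinite. Its entries are circuit scalars, because $e^{-u}$ on $u\ge0$ has an admissible extension. So the bound on $d_\lambda$ in Theorem 2 also holds for Gaussian kernel probes, the extension of GULP suggested in [BLSR22] and studied in [MS25].

The same argument applies to the tangent kernel of a trained layer,
$$\langle e_t^\ell(x),e_t^\ell(x')\rangle\,\langle h_t^{\ell-1}(x),h_t^{\ell-1}(x')\rangle .$$
It also applies when the network uses skip connections, shared weights, momentum or weight decay, and when the representation is centered. All of these can be written with the gates of Definition 2.

### 4.3 Width $1/\lambda$ is necessary

**Proposition 2.** *Let $\nu=\operatorname{Var}\sigma(Z)$ for $Z\sim\mathcal N(0,1)$. Let $P$ be uniform on $m>N$ orthonormal inputs that are orthogonal to the training inputs, and let $K_N$ be the kernel of $h_t^1$. Then every kernel $K'$ of rank at most $N$ satisfies*
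$$\rho(K',K_\infty)\ge\sqrt{\nu/m},\qquad d_\lambda(K',K_\infty)\ge\frac{\nu}{\nu+\lambda m}.$$
*Its squared Procrustes distance to the limit is at least $\nu(1-N/m)$. Two independent runs satisfy $\mathbb E\rho(K_N,K_N')^2\ge\nu/m$.*

*Proof.* On these inputs $h_t^1(x)=\sigma(U_0x)$, and these vectors are independent. Hence $T_{K_\infty}=\mathbb ET_{K_N}\succeq(\nu/m)I$. The first two bounds follow by testing on a unit vector in the null space of $T_{K'}$. The third follows from the Eckart–Young theorem. For the last, take a unit vector $u$ in the null space of $T_{K_N'}$. Conditionally on $K_N'$, the expectation of $\|T_{K_N}^{1/2}u\|^2$ is at least $\nu/m$. ∎

Taking $m=N+1$ shows that the exponent in Theorem 1 is optimal. It also shows that, in the worst case, no $N$-dimensional representation approaches the limit in $d_\lambda$ unless $N\lambda\to\infty$.

## 5 Conclusion

After a fixed number of training steps, the seed of a smooth network of width $N$ is invisible to all ridge probes with $\lambda\ge N^{-1+\varepsilon}$, whatever the data. The proof uses only the bounded depth of the computation and the positivity of its kernel at every width.

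Three limitations remain. Our constants grow very quickly with the number of steps, so the result does not cover gradient flow or training to convergence. Smoothness is used in the polynomial approximation, which excludes ReLU. Finally, we do not know whether $N^\varepsilon$ can be replaced by a power of $\log N$.

## A Deferred proofs

### A.1 Structural properties, proof of Proposition 1

Let $\tau=\rho/\sqrt\lambda$. For a unit vector $u$, the number $\|(T+\lambda)^{1/2}u\|$ is the length of the planar vector $(\|T^{1/2}u\|,\sqrt\lambda)$. It is at least $\sqrt\lambda$, and it changes by at most $\rho$ when $T$ is replaced by $T'$. Hence $T+\lambda\preceq(1+\tau)^2(T'+\lambda)$. Inverting this gives
$$T(T+\lambda)^{-1}-T'(T'+\lambda)^{-1}=\lambda(T'+\lambda)^{-1}-\lambda(T+\lambda)^{-1}\preceq\big(1-(1+\tau)^{-2}\big)I\preceq2\tau I .$$
Exchanging $T$ and $T'$ proves the first statement.

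We also have $d_\lambda\le1$ and, by the resolvent identity, $d_\lambda\le\|T-T'\|_{\rm op}/\lambda\le2M\rho/\lambda$. Use the formula
$$T^{1/2}=\frac1\pi\int_0^\infty T(T+\lambda)^{-1}\lambda^{-1/2}\,d\lambda$$
and split the integral at $\rho^2$ and $M^2$. This gives
$$\theta:=\|T^{1/2}-T'^{1/2}\|_{\rm op}\le\frac{6\rho+4\rho\log(M/\rho)}\pi\le2\rho\log(eM/\rho).$$

Define $\Phi u=\mathbb E[u(X)\phi(X)]$ and $\Psi u=\mathbb E[u(X)\psi(X)]$. If necessary, enlarge $L^2(P)$ to dimension $N$ and extend all operators by zero. Polar decomposition gives $\Phi=VT^{1/2}$ and $\Psi=V'T'^{1/2}$, where $VV^*=V'V'^*=I$, $V^*\Phi=T^{1/2}$ and $V'^*\Psi=T'^{1/2}$.

The contraction $A=VV'^*$ satisfies $\|\Phi-A\Psi\|_{\rm op}\le\theta$. Write $A=OH$ with $O$ orthogonal and $0\preceq H\preceq I$. Since $(I-H)^2\preceq I-H^2$ and $(I-V^*V)T^{1/2}=0$,
$$|(O-A)\Psi u|^2\le|\Psi u|^2-|A\Psi u|^2=\|(I-V^*V)(T'^{1/2}-T^{1/2})u\|^2\le\theta^2\|u\|^2 .$$
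Thus $\|\Phi-O\Psi\|_{\rm op}\le2\theta$. Taking adjoints proves the second statement. ∎

### A.2 Positivity controls moments, proof of Lemma 1

The formula for cumulants in terms of moments gives
$$\kappa_p(Y)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\mathbb E\operatorname{tr}\big(Y_{\pi(1)}\cdots Y_{\pi(p)}\big).\tag{1}$$
Here $\pi$ ranges over partitions of $\{1,\dots,p\}$, $\pi(k)$ is the block containing $k$, and distinct blocks index independent copies of $Y$.

Let $a=\|Y\|_p$ and $b=\|\mathbb EY\|_p$, and assume $a>0$. The partition with one block contributes $a^p$. Every other product contains two adjacent independent copies, say $Y$ and $Z$. By Hölder's inequality, its expected trace is at most
$$a^{p-2}\big(\mathbb E\operatorname{tr}(ZY^2Z)^{p/4}\big)^{2/p}\tag{2}$$
in absolute value.

The Araki–Lieb–Thirring inequality [Ara90] states that $\operatorname{tr}(BAB)^q\le\operatorname{tr}(B^qA^qB^q)$ for $A,B\succeq0$ and $q\ge1$. So the expectation in (2) is at most $\omega(p/2)$, where
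$$\omega(t)=\mathbb E\operatorname{tr}(Y^tZ^{p-t})=\mathbb E\sum_{j,k}y_j^t\,z_k^{p-t}\,(u_j^\top w_k)^2$$
and $(y_j,u_j)$, $(z_k,w_k)$ are the eigenpairs of $Y$ and $Z$.

We have $\omega(p)=a^p$. By independence and Hölder's inequality,
$$\omega(1)=\mathbb E\operatorname{tr}\big((\mathbb EY)Z^{p-1}\big)\le ba^{p-1}.$$
All terms in $\omega$ are nonnegative. So Hölder's inequality with $\vartheta=p/(2(p-1))$ gives
$$\omega(p/2)\le\omega(1)^\vartheta\omega(p)^{1-\vartheta}\le a^p(b/a)^\vartheta .$$
Therefore (2) is at most $a^p(b/a)^{1/(p-1)}$, and (1) yields
$$a^p\le|\kappa_p(Y)|+C_p\,a^p(b/a)^{1/(p-1)} .$$
One of the two terms on the right is at least $a^p/2$. Either case gives the lemma. ∎

For later use, (1) and Hölder's inequality also show that any jointly distributed symmetric matrices satisfy
$$|\kappa_p(Y)-\kappa_p(Y')|\le C_p\|Y-Y'\|_p\big(\|Y\|_p+\|Y'\|_p\big)^{p-1}.\tag{3}$$

### A.3 Circuits are nearly polynomial in the inverse width

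From now on, $n$ denotes the width at which a circuit is run. Constants, and the meaning of "large $N$", depend only on $s$, $(\gamma_j)$ and the fixed exponents in each statement. Permuting the $n$ indices preserves the law of the weights, so the coordinates $a_1,\dots,a_n$ of a circuit are identically distributed.

We use two Gaussian estimates, valid for $r\ge2$ with an absolute constant $C$. The first is the standard bound [Ver18]
$$\big\|\,\|W^j\|_{\rm op}\big\|_r+\big\|\,|Ux|\,\big\|_r\le C\big(1+\sqrt{r/n}\big).\tag{4}$$
The second is the Maurey–Pisier inequality [Pis86]. For a smooth function $F$ of a standard Gaussian vector, it states that $\|F-\mathbb EF\|_r$ is at most $C\sqrt r$ times the $L^r$ norm of the Euclidean length of $\nabla F$.

Let $J(a)$ be the Euclidean operator norm of the Jacobian of $a$ with respect to the standard Gaussian variables $(U,\sqrt nW^1,\dots,\sqrt nW^s)$. Since $\mathbb Ea_1=\mathbb E\langle a,\mathbf 1\rangle$, we obtain
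$$\|a_1\|_r\le\mathbb E|a|+C\sqrt r\,\|J(a)\|_r .\tag{5}$$
Write $W$ for any of the matrices or their transposes. The chain rule gives $J(Ux)\le1$ and
$$\begin{aligned}
J\Big(\sum_jc_ja^{(j)}\Big)&\le\sum_j|c_j|J(a^{(j)}),& J(f(a))&\le\max_i|f'(a_i)|\,J(a),\\
J(Wa)&\le\|W\|_{\rm op}J(a)+|a|,& J(\langle a,\mathbf 1\rangle\mathbf 1)&\le J(a).
\end{aligned}\tag{6}$$

**Lemma 2 (Moments).** *For all $r\ge2$ and $\delta>0$, every circuit of depth at most $s$ satisfies $\|a_1\|_r\le Cn^\delta$.*

*Proof.* Call a random variable *moderate* if it obeys such a bound for all $r$ and $\delta$, uniformly over circuits. Products of moderate variables are moderate, and so are the sums allowed in gate (a). If $a_1$ is moderate, then so are $\max_i|a_i|$ and $|a|$, because $\|\max_i|a_i|\|_r\le n^{1/r}\|a_1\|_r$ for arbitrarily large $r$.

We show by induction on the depth that $a_1$ and $J(a)$ are moderate. Depth zero is clear, and (6) handles the Jacobian at every gate. The bound on the coordinate is immediate for gates (a), (b) and (d). For gate (c), both $|Wa|\le\|W\|_{\rm op}|a|$ and $J(Wa)$ are moderate by (4), and (5) applies. ∎

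A *diagram* $G$ is a finite forest with the following data. Each edge $e=(u,v)$ is oriented and carries a matrix index $j(e)$. Each vertex $v$ carries a finite list $\mathcal L(v)$ of vectors in $\mathbb R^d$. If $G$ has vertex set $V$ and $m$ components, its value at width $n$ is
$$G_n=n^{-m}\sum_{i:V\to[n]}\ \prod_{e=(u,v)}W^{j(e)}_{i(u)i(v)}\prod_{v\in V}\prod_{x\in\mathcal L(v)}(Ux)_{i(v)} .$$

**Lemma 3 (Approximation by diagrams).** *Fix $\delta\in(0,1)$, $D>0$ and $p\ge2$, and let $N$ be large. For every circuit scalar $S$ there is a finite linear combination $\tilde S$ of diagrams, each with at most $N^{\delta/2}$ vertices, such that*
$$\|S_n-\tilde S_n\|_p\le N^{-D}\qquad\text{for all }N^\delta\le n\le N^2 .$$
*The diagrams and their coefficients depend on $N$ but not on $n$.*

*Proof.* Call a quantity *negligible* if it is at most $C_{D'}N^{-D'}$ for every $D'$, uniformly over circuits and over these widths. Duplicate shared subcircuits, so that each gate has a well-defined depth. Put
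$$B=N^\beta,\qquad\beta=\frac{\delta}{2^{s+1}(4s+5)}.$$
If $\Delta$ has identically distributed coordinates and $2\le r\le n$, then (4) and Hölder's inequality give
$$\|(W\Delta)_1\|_r\le\sqrt n\,\big\|\,\|W\|_{\rm op}|\Delta|\,\big\|_r\le CN\|\Delta_1\|_{2r}.\tag{7}$$
So gate (c) maps errors that are negligible in $L^{2r}$ to errors that are negligible in $L^r$. Gates (a) and (d) preserve negligibility by the triangle inequality.

*Step 1: truncation.* Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $f^B(t)=f(t)\zeta(t/B)$, so that $\|(f^B)^{(j)}\|_\infty\le C_jB^2$ for each $j\ge0$. Let $a^B$ be the circuit $a$ with every $f$ replaced by $f^B$. Then
$$|f(a_1)-f^B(a_1^B)|\le C(1+a_1^2)\mathbf 1_{\{|a_1|>B\}}+CB^2|a_1-a_1^B| .$$
By Lemma 2, every fixed $L^r$ norm of $a_1$ is at most $C\sqrt B$. So the first term is negligible in every fixed $L^r$. By induction, $\|a_1-a_1^B\|_r$ is negligible for every fixed $r$.

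*Step 2: tails.* Let $\Lambda(a)=1+|a|+J(a)$. By (6), a truncated gate (b) multiplies $\Lambda$ by at most $CB^2$, and gate (c) multiplies it by at most $1+\|W\|_{\rm op}$. Gates (a) and (d) increase its $L^r$ norm by at most a constant factor.

Apply Hölder's inequality at each gate (c), and use (4) with exponents up to $2^sn$. This gives $\|\Lambda(a^B)\|_r\le CB^{2s}$ for $r\le n$. By (5),
$$\|a_1^B\|_r\le CB^{2s}\sqrt r\qquad(2\le r\le n),\tag{8}$$
where $C$ does not depend on $r$.

*Step 3: polynomials.* Earlier gates must be approximated in higher moments, so we choose the degrees backwards. Set
$$r_s=p,\qquad q_k=\lceil B^{4s+3}r_k\rceil,\qquad r_{k-1}=q_kr_k .$$
For large $N$ we have $r_s\le B$ and $r_{k-1}\le B^{4s+4}r_k^2$. Hence $r_0\le B^{2^s(4s+5)}=N^{\delta/2}\le n$.

Consider a gate (b) at depth $k$, and put $q=q_k$ and $A=q/B$. Let $\tilde f$ be the best uniform approximation of $f^B$ on $[-A,A]$ by a polynomial of degree at most $q$. For $j<q$, Jackson's theorem bounds the error by $C_j(A/q)^j\|(f^B)^{(j)}\|_\infty$. Outside $[-A,A]$, a polynomial of degree at most $q$ is bounded by $(2|t|/A)^q$ times its maximum modulus on the interval. See [DL93] for both facts. Therefore, for every fixed $j$ and all real $t$,
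$$|\tilde f(t)-f^B(t)|\le C_jB^{2-j}+CB^2(2|t|/A)^q.\tag{9}$$

Let $\tilde a$ be the circuit with every $f^B$ replaced by its $\tilde f$. We claim that $\|\tilde a_1-a_1^B\|_{r_k}$ is negligible at depth $k$. Since $2r_k\le r_{k-1}$, the induction step for gates (a), (c) and (d) follows from the discussion of (7).

For gate (b), let $a$ be its input, of depth $k-1$. The induction hypothesis and (8) give, for large $N$,
$$\|\tilde a_1\|_{qr_k}\le CB^{2s}\sqrt{qr_k}\le CqB^{-3/2}\le A/4 .$$
Then (9) gives
$$\|\tilde f(\tilde a_1)-f^B(a_1^B)\|_{r_k}\le C_jB^{2-j}+CB^22^{-q}+CB^2\|\tilde a_1-a_1^B\|_{r_k}.$$
This is negligible, since $j$ is arbitrary and $q\ge B$. The claim follows. With Step 1, it shows that $\tilde S=\langle\tilde a,\mathbf 1\rangle$ approximates $S=\langle a,\mathbf 1\rangle$ as required.

*Step 4: diagrams.* A rooted diagram defines a vector: fix the index of the root, and omit the factor $1/n$ for its component. The vector $Ux$ is a single root. Gate (c) attaches a new root to the old one. Coordinatewise multiplication glues roots. Gate (d) forgets the root and adds a new isolated root.

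Hence $\tilde a$ is a linear combination of rooted diagrams, with coefficients that do not depend on $n$. A gate at depth $k$ multiplies the largest number of vertices by at most $q_k$, and $q_1\cdots q_s\le r_0\le N^{\delta/2}$. Forgetting the root gives $\tilde S$. ∎

**Lemma 4 (Cumulants of diagrams).** *Let $G^1,\dots,G^r$ be diagrams with $v$ vertices in total. Then $\kappa(G_n^1,\dots,G_n^r)$ is a polynomial in $1/n$ of degree at most $v$ that vanishes to order at least $r-1$ at zero.*

*Proof.* By the Gaussian diagram formula [PT11], the joint cumulant of $r$ monomials in centered jointly Gaussian variables is a sum of products of covariances. The sum runs over the pairings of the factors that connect all $r$ monomials.

Suppose the diagrams have $E$ edges and $m$ components in total, so that $v=E+m$. Fix a connecting pairing that only pairs factors from the same matrix, since the others contribute zero. Pairing two edges identifies their endpoints and contributes $1/n$. Pairing $Ux$ with $Ux'$ identifies their vertices and contributes $x^\top x'$. If $v'$ vertices remain, summing over the indices gives a constant times $n^{-(m+E/2-v')}$.

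The glued graph has at most $E/2$ edges. It has at most $m-r+1$ components, because the pairing connects all $r$ diagrams. Thus $v'\le E/2+m-r+1$. So $m+E/2-v'$ is an integer between $r-1$ and $v$. ∎

The last lemma is the interpolation step of [CGTH24].

**Lemma 5 (Extrapolation).** *Let $g$ be a polynomial of degree at most $Q$, where $Q\ge1$, and let $n_0\ge4Q^2$ be an integer. Suppose that $|g(1/n)|\le A$ for all integers $n\in[n_0,n_0^2]$. Then*
$$\sup_{[0,1/n_0]}|g^{(k)}|\le2A(2Q^2n_0)^k\qquad\text{for all }k\ge0 .$$
*In particular, if $g$ vanishes to order $k$ at zero, then $|g(1/n)|\le2A(2Q^2n_0/n)^k$ for all $n\ge n_0$.*

*Proof.* Let $\|\cdot\|$ be the supremum norm on $[0,1/n_0]$. Markov's polynomial inequality [DL93] gives $\|g'\|\le2Q^2n_0\|g\|$. Every point of the interval is within $n_0^{-2}$ of one of the given points $1/n$. So $\|g\|\le A+\|g\|/2$, that is, $\|g\|\le2A$. Now iterate Markov's inequality and apply Taylor's theorem. ∎

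### A.4 Convergence in the width, proof of Theorem 1

Fix an even integer $p\ge100$ and put $\delta=1/p$. We will show that
$$\|\rho(K_N,K_\infty)\|_p\le CN^{6\delta-1/2}.$$
This suffices, because $p$ can be taken arbitrarily large. We may assume that $N$ is large, since Lemma 2 and Claim 1 below cover bounded $N$.

Identify the operator of a kernel $K$ with the matrix $\big(\sqrt{P(x)P(x')}\,K(x,x')\big)_{x,x'}$. Its Schatten $p$-norm is at most its Hilbert–Schmidt norm. So Jensen's inequality gives, for any random symmetric kernel,
$$\|T_K\|_p\le\max_{x,x'}\|K(x,x')\|_p.\tag{10}$$

Apply Lemma 3 with $D=2p$ to each entry of $K_n$, using the same approximation for $(x,x')$ and $(x',x)$. Call the result $\tilde K_n$, and write $T_n$ and $\tilde T_n$ for the two operators. By Lemmas 2 and 3 and (10), for $N^\delta\le n\le N^2$,
$$\|T_n\|_p+\|\tilde T_n\|_p\le CN^\delta,\qquad\|T_n-\tilde T_n\|_p\le N^{-2p}.\tag{11}$$
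The same bounds hold for each entry of the kernels.

By Lemma 4, every moment or cumulant of order at most $p$ in the entries of $\tilde K_n$ is a polynomial in $1/n$. Its degree is at most $pN^{\delta/2}\le Q:=N^\delta$. Let $\tilde K_\infty$ be the value of $\mathbb E\tilde K_n$ at $1/n=0$, and let $n_0=\lceil4Q^2\rceil$.

**Claim 1 (The mean).** *The limit $K_\infty$ exists and is positive semidefinite. Entrywise, for all $n\ge1$,*
$$|K_\infty|\le C,\qquad|\mathbb EK_n-K_\infty|\le Cn^{5\delta-1},\qquad|\tilde K_\infty-K_\infty|\le CN^{5\delta-1}.$$

*Proof.* Apply Lemma 5 with $k=1$ to each entry of $\mathbb E\tilde K_n$. Together with (11), this gives
$$|\mathbb EK_n-\tilde K_\infty|\le CN^{5\delta-1}\qquad(N\le n\le2N).$$
Hence $|\mathbb EK_n-\mathbb EK_N|\le CN^{5\delta-1}$ for these $n$. This last statement does not involve the approximation, and it holds for every large $N$. Summing over dyadic scales proves convergence at the stated rate.

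Lemma 2 at a fixed large width then bounds $K_\infty$, and it also handles small $n$. The third bound follows from the triangle inequality. Positivity passes to the limit. ∎

Write $T_\infty$ and $\tilde T_\infty$ for the corresponding operators. Fix $\lambda\in[N^{6\delta-1},N^\delta]$ and set
$$R=(T_\infty+\lambda)^{-1/2},\qquad n_1=\lceil N^{6\delta}/\lambda\rceil .$$
Then $n_0\le n_1\le N$. The matrix $RT_\infty R$ has eigenvalues in $[0,1]$ and trace at most $C/\lambda\le N$. Therefore
$$\|RT_\infty R\|_p\le N^\delta.\tag{12}$$

**Claim 2 (One-sided bound).** *For $n_1\le n\le N^2$, we have $\|RT_nR\|_p\le CN^\delta$.*

*Proof.* We apply Lemma 1 to the positive semidefinite matrix $Y=RT_nR$. By Claim 1, (10) and (12),
$$\|\mathbb EY\|_p\le N^\delta+C\lambda^{-1}n_1^{5\delta-1}\le CN^\delta .$$

By Lemma 4, $\kappa_p(R\tilde T_nR)$ is a polynomial in $1/n$ that vanishes to order $p-1$ at zero. By (11) and (3) with $Y'=0$, its absolute value is at most $C(N^\delta/\lambda)^p=CN\lambda^{-p}$ at the widths in $[n_0,n_0^2]$. So for $n\ge n_1$, Lemma 5 gives
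$$|\kappa_p(R\tilde T_nR)|\le CN\lambda^{-p}\Big(\frac{N^{4\delta}}{n_1}\Big)^{p-1}\le C\lambda^{-1}N^{2\delta-1}\le C .$$
By (3) and (11), replacing $\tilde T_n$ by $T_n$ changes this cumulant by at most $C\lambda^{-p}N^{1-2p}\le C$. Thus $|\kappa_p(Y)|\le C$, and Lemma 1 proves the claim. ∎

**Claim 3 (Two-sided bound).** *We have $\|R(T_N-T_\infty)R\|_p\le CN^{5\delta}(N\lambda)^{-1/2}$.*

*Proof.* Since $p$ is even,
$$g(1/n):=\|R(\tilde T_n-\tilde T_\infty)R\|_p^p=\mathbb E\operatorname{tr}\big(R(\tilde T_n-\tilde T_\infty)R\big)^p$$
is a polynomial in $1/n$ of degree at most $Q$.

Expand it in cumulants of the entries of $\tilde K_n-\tilde K_\infty$. A block of size one vanishes to order at least one, by the definition of $\tilde K_\infty$. A block of size $b\ge2$ vanishes to order at least $b-1\ge b/2$, by Lemma 4. So $g$ vanishes to order at least $p/2$ at zero.

For $n_1\le n\le N^2$, Claim 1 and (11) give
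$$\big\|R(T_n-T_\infty)R-R(\tilde T_n-\tilde T_\infty)R\big\|_p\le\frac{CN^{5\delta}}{N\lambda}\le C.\tag{13}$$
Together with Claim 2 and (12), this shows that $0\le g(1/n)\le(CN^\delta)^p$ for $n\in[n_1,n_1^2]$. Apply Lemma 5 with $n_1$ in place of $n_0$ and $k=p/2$:
$$g(1/N)^{1/p}\le CN^\delta\Big(\frac{Q^2n_1}{N}\Big)^{1/2}\le\frac{CN^{5\delta}}{\sqrt{N\lambda}} .$$
Since $N\lambda\ge1$, the claim follows from (13) at $n=N$. ∎

It remains to combine the resolutions. Let $\lambda_j=2^jN^{6\delta-1}$, for those $j\ge0$ with $\lambda_j\le N^\delta$, and let $R_j$ be the corresponding matrices. Put
$$Z=\max_j\sqrt{\lambda_j}\,\|R_j(T_N-T_\infty)R_j\|_{\rm op}.$$
There are $O(\log N)$ values of $j$, so Claim 3 gives $\|Z\|_p\le CN^{6\delta-1/2}$.

Let $u$ be a unit vector, and write $a=u^\top T_\infty u$ and $a'=u^\top T_Nu$. Since $a\le C$, there is a smallest $j$ with $\lambda_j\ge a$. For this $j$,
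$$|a'-a|\le Z\lambda_j^{-1/2}(a+\lambda_j)\le2Z\sqrt{\lambda_j}.$$
If $j\ge1$, then $a>\lambda_j/2$, so $|\sqrt{a'}-\sqrt a|\le|a'-a|/\sqrt a\le3Z$. If $j=0$, then $|\sqrt{a'}-\sqrt a|\le|a'-a|^{1/2}\le Z+\sqrt{\lambda_0}$. Hence
$$\rho(K_N,K_\infty)\le3Z+N^{3\delta-1/2},$$
and taking $L^p$ norms proves the theorem. ∎
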